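\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{When is FDR control free?\\ Variable selection via a hidden batch of knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knockoff procedures control the false discovery rate (FDR) in the Gaussian linear model, but the guarantee can cost much of the available power. Emery and Keich recover some of that power by constructing knockoffs in batches, and in doing so give up the guarantee. We determine when a loss of power is unavoidable.

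Let $k$ of the $p$ coefficients be nonzero, and let $\lambda$ be the largest eigenvalue of the correlation matrix of the least squares estimator. We construct a procedure that takes an arbitrary black-box ranking of the features and controls the FDR at level $\alpha$ in finite samples, for every full-rank design, coefficient vector and noise level. Suppose $n-p\to\infty$ and the signals are not negligible on the usual scale. If $k\lambda=o(p^2)$, the procedure is asymptotically at least as powerful as an oracle that uses the true support to cut the ranking at any level below $\alpha$. Nothing is assumed about the ranking. The condition $k\lambda=o(p^2)$ is sharp: without it there are problems on which the oracle has power one and no valid procedure has power much above $2\alpha$.

The main tool is to replace a small random batch of features by their knockoffs and to hide the batch from the ranking. This supplies exact negative controls, and it changes the law of the data by a vanishing amount in total variation.
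\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\Id),\label{eq:model}
\end{equation}
where $X$ is a known $n\times p$ matrix of rank $p<n$, and $\beta$ and $\sigma$ are unknown. Let $S=\{j:\beta_j\neq0\}$ and $k=|S|$. We call the features in $S$ signals and the others nulls. A selection procedure reports a set $D$ of features. Its false discovery proportion (FDP) is $|D\setminus S|/(|D|\vee1)$, and its power is $\E|D\cap S|/k$. It controls the false discovery rate (FDR) \cite{BH} at level $\alpha$ if its expected FDP is at most $\alpha$ for all $\beta$ and $\sigma$.

The knockoff+ procedure of Barber and Cand\`es \cite{BC} achieves this in finite samples while letting the analyst rank the features with the Lasso or almost any other method. It pays for this in three ways. It needs $n\ge2p$. It runs the ranking on $2p$ columns instead of $p$. And it needs one knockoff matrix for all the features at once, which can force each knockoff to be nearly identical to its original. Li and Fithian \cite{LF} showed that the last constraint can destroy all power.

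Emery and Keich \cite{EK} extended the construction to several knockoffs per feature. To weaken the last constraint they proposed making the knockoffs for one batch of features at a time. Their simulations show large gains from batching and from tuning the procedure on the data. Neither step comes with a guarantee, and they found that too many batches can break FDR control. More generally, the knockoff+ threshold can fail badly when the null signs are dependent \cite{Zhang}.

Behind these efforts is a basic question: how much power does rigorous FDR control have to cost? The natural benchmark, used for example in \cite{SBC,WBC}, is an oracle that runs the analyst's ranking on the unaltered data and reports the longest initial list whose true FDP is at most $\alpha$. We will say that FDR control is free if a valid procedure asymptotically matches this oracle at every level below $\alpha$, whatever the ranking.

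We characterize when this is so. Let $\lambda\in[1,p]$ be the largest eigenvalue of the correlation matrix of the least squares estimator. Assume that $n-p\to\infty$, and that almost all signals have mean $z$-scores at least of order $\sqrt{\log(ep/k)}$. Theorems \ref{thm:main} and \ref{thm:converse} show that
\begin{center}
\emph{FDR control is free if $k\lambda=o(p^2)$, and this condition cannot be weakened.}
\end{center}
Thus it is free for sparse signals in every design, and for signals of any sparsity exactly in the designs with $\lambda=o(p)$. A single procedure, which knows neither $k$ nor $\sigma$, covers all these cases. The ranking may be discontinuous, tuned on the data, or computed from a Bayesian posterior.

Our construction turns batching around. We draw one small batch at random, replace its features by their knockoffs, and give the resulting data to the ranking without revealing the batch. Replacing a null has no effect on the law of the data. The nulls in the batch are therefore an exact random sample of the nulls in any list the ranking produces. Replacing a signal does have an effect, but if only a few randomly chosen signals are replaced then no algorithm can detect it. The ranking thus behaves as it would on the original data, while we retain the means to estimate its FDP.

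Several earlier methods control the FDR exactly without a full set of knockoffs. They include conditional calibration \cite{FL}, its application to one-at-a-time knockoffs \cite{GRA}, and response-guided knockoffs \cite{FTMK}, which need only $n>p+2$. Calibration also improves knockoff+ uniformly \cite{LFL}. To our knowledge none of these has been shown to match the oracle for general rankings and designs. Ahn, Lin and Mei \cite{ALM} asked whether finite-sample FDR control is compatible with Bayes-optimal power, and gave heuristic evidence that it is for isotropic Gaussian covariates. Corollary \ref{cor:any} below gives a fixed-design answer.

The closest ideas add a pool of artificial nulls to the data, as in counting knockoffs \cite{WBC} and BONuS \cite{BONuS}. Chakraborty, Lee and Katsevich \cite{CLK} showed, for particular learners in a normal means model, that a vanishing fraction of such nulls costs no asymptotic power. Those methods need the nulls to be exchangeable with one another, which fails in a general design. Here the random choice of the batch takes the place of that exchangeability, much as random inclusion does in one-run privacy audits \cite{SNJ}.

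\section{Constructing a hidden batch of knockoffs\label{sec:construct}}

\subsection{Notation and the oracle}

Throughout, $0<\alpha\le1/2$ and $P=\{1,\dots,p\}$. Statements about power assume $k\ge1$. Let $\Sigma=X^TX$, let $\hat\beta$ be the least squares estimator, and put
\[
v_j=(\Sigma^{-1})_{jj},\qquad z_j=\hat\beta_j/\sqrt{v_j},\qquad \mu_j=\beta_j/(\sigma\sqrt{v_j}).
\]
Then $z\sim N(\sigma\mu,\sigma^2R)$, where $R$ is a known correlation matrix with largest eigenvalue $\lambda$. Let $N=n-p$, and let $e_1,\dots,e_N$ be the coordinates of $y$ in a fixed orthonormal basis of the residual space, the orthogonal complement of the columns of $X$. They are iid $N(0,\sigma^2)$ and independent of $z$.

\begin{defn}
A \emph{ranking} is a measurable rule that assigns to each response an ordering of $P$. It may use $X$, fixed outside information and independent randomness. Let $T_i$ be the set of its first $i$ features and let $V_i=|T_i\setminus S|$. The \emph{level-$\alpha$ oracle} reports $T_{i^*}$, where
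\[
i^*=\max\{0\le i\le p: V_i\le\alpha i\}.
\]
We write $\Pi_\alpha$ for the power of this oracle when the ranking is applied to $y$.
\end{defn}

Note that $(1-\alpha)i^*\le k$, so $i^*\le2k$.

\subsection{Replacing a batch by its knockoffs}

Fix $\ell<N$ and call $e_1,\dots,e_\ell$ the \emph{reserved} coordinates. Fix also a strength $s\in(0,1]$ and a batch $I\subset P$ with $sR_{II}\preceq\Id$. Let $\omega,\omega'\in\R^I$ consist of $2|I|$ distinct reserved coordinates, chosen by a fixed rule, and define
\begin{equation}
t=\sqrt s\,z_I+(\Id-sR_{II})^{1/2}\omega,\qquad z'=z-\sqrt s\,R_{PI}(t-\omega').\label{eq:split}
\end{equation}
The vector $t$ is the whitened estimator of \cite{LF}, restricted to the batch, and \eqref{eq:split} is a form of data fission \cite{fission}. We withhold $t$ and complete $z'$ to a full response:
\begin{equation}
y'=X\,\diag(\sqrt v)\,z'+\sqrt N\,\hat\sigma'u,\qquad \hat\sigma'^2=\frac1{N-\ell}\sum_{i>\ell}e_i^2,\label{eq:yprime}
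\end{equation}
where $u$ is an independent uniform unit vector in the residual space.

For $\nu\in\R^p$ let $Q_\nu$ be the law of \eqref{eq:yprime} when $z'\sim N(\sigma\nu,\sigma^2R)$ is independent of $\hat\sigma'$. For any $I\subset P$ put
\[
\mu^I=\mu-sR_{PI}\mu_I,\qquad\qquad \Delta_\ell=\tfrac12\log\frac N{N-\ell}.
\]

\begin{lem}\label{lem:batch}
(a) We have $y'\sim Q_{\mu^I}$ and $t\sim N(\sigma\sqrt s\,\mu_I,\sigma^2\Id)$. Moreover $y'$, $t$ and the unused reserved coordinates are mutually independent.

(b) The total variation distance between $Q_\mu$ and the law of $y$ is at most $\Delta_\ell$.
\end{lem}

\begin{proof}
(a) From \eqref{eq:split}, $t$ has the stated law and $\mathrm{Cov}(z,t)=\sigma^2\sqrt sR_{PI}$. Hence $\xi=z-\sqrt sR_{PI}t$ is independent of $t$, with mean $\sigma\mu^I$ and covariance $\sigma^2(R-sR_{PI}R_{IP})$. Since $\omega'$ is independent of $(\xi,t)$, the vector $z'=\xi+\sqrt sR_{PI}\omega'$ is $N(\sigma\mu^I,\sigma^2R)$ and is independent of $t$. The remaining ingredients use disjoint residual coordinates.

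(b) The response $y$ has the form \eqref{eq:yprime} with $z$ in place of $z'$, and with a variance estimate on $N$ instead of $N-\ell$ degrees of freedom. After division by $\sigma^2$, the two variance estimates are Gamma variables with mean one and shapes $N/2$ and $(N-\ell)/2$. The Fisher information for the shape $a$ in this family is $\sum_{i\ge0}(a+i)^{-2}-a^{-1}\le a^{-2}$. Total variation is at most half the integral of the square root of the Fisher information, which gives $\Delta_\ell$.
\end{proof}

To see the connection with knockoffs, note that $X^Ty'$ and $X^Ty$ differ only in the coordinates in $I$. There $X_j^Ty'=\tilde X_j^Ty$ for fixed vectors $\tilde X_j$. Substituting these for the $X_j$ preserves the Gram matrix, and $\tilde X_j^TX_i=\Sigma_{ij}-\one\{i=j\}s/v_j$. So $\tilde X_I$ is a batch of knockoffs in the sense of \cite{EK}, and giving $y'$ to the ranking amounts to replacing $X_I$ by $\tilde X_I$.

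\subsection{A random batch cannot be detected}

By a \emph{$q$-sample} from a set $G$ we mean a subset that contains each element of $G$ independently with probability $q$. The next theorem uses the second moment method for sparse mixtures \cite{IS}.

\begin{thm}\label{thm:hidden}
Let $I$ be a $q$-sample from $G\subset P$. The total variation distance between the mixture $\E\,Q_{\mu^I}$ and the law of $y$ is at most
\begin{equation}
\frac q2\Big(\lambda\sum_{j\in G}\big(e^{s^2\mu_j^2}-1\big)\Big)^{1/2}+kq^2+\Delta_\ell.\label{eq:tv}
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{lem:batch}(b) it suffices to compare $\E\,N(\mu^I-\mu,R)$ with $\Gamma=N(0,R)$. Let $S'=S\cap G$ and $k'=|S'|$, where we may assume $k'\ge1$. Put $a_j=s\mu_j$ and $\delta_j=-a_jR_{Pj}$, so that $\mu^I-\mu=\sum_{j\in I\cap S'}\delta_j$.

Replace the $k'$ inclusion indicators by independent Poisson$(q)$ counts. This costs at most $k'q^2$ in total variation. The shift is now a sum of $M\sim\text{Poisson}(k'q)$ iid vectors whose common law $\pi$ is that of $\delta_J$, with $J$ uniform on $S'$. Convolution contracts total variation, so by the triangle inequality
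\[
\TV(\Gamma*\pi^{*M},\Gamma)\le M\cdot\TV(\Gamma*\pi,\Gamma)\le\frac M2\sqrt{\chi^2(\Gamma*\pi,\Gamma)}
\]
for each value of $M$. Since $\delta_i^TR^{-1}\delta_j=a_iR_{ij}a_j$,
\[
\chi^2(\Gamma*\pi,\Gamma)=\frac1{k'^2}\sum_{i,j\in S'}\big(e^{a_iR_{ij}a_j}-1\big)=\frac1{k'^2}\sum_{r\ge1}\frac1{r!}\sum_{i,j\in S'}a_i^rR_{ij}^ra_j^r .
\]
By the Schur product theorem, the entrywise product of $\lambda\Id-R$ with $(R_{ij}^{r-1})$ is positive semidefinite. That is, $(R_{ij}^r)\preceq\lambda\Id$. Hence $\chi^2\le\lambda k'^{-2}\sum_{j\in S'}(e^{a_j^2}-1)$. Averaging over $M$ completes the proof.
\end{proof}

For bounded $\mu_j$, the theorem says that we may replace $o(\sqrt{k/\lambda})$ of the signals without any algorithm noticing.

Call a batch \emph{feasible} if $sR_{II}\preceq\Id$ and the procedure at hand has enough reserved coordinates for it. For a $q$-sample, $\E\|R_{II}-\Id\|_F^2\le q^2\,\mathrm{tr}R^2\le q^2\lambda p$. So by Markov's inequality,
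\begin{equation}
\PP(sR_{II}\not\preceq\Id)\le q^2\lambda p\qquad\text{if }s\le1/2.\label{eq:feasible}
\end{equation}

Our procedures report nothing when the batch is infeasible, and we analyze them in the following \emph{ideal experiment}. Given $I$, feasible or not, draw $y'\sim Q_{\mu^I}$. Independently draw $t_j\sim N(\sigma\sqrt s\mu_j,\sigma^2)$ for every $j\in P$, together with any further $N(0,\sigma^2)$ coordinates that the procedure uses. If $I$ is independent of $y$, then by Lemma \ref{lem:batch}(a) the real and ideal experiments can be coupled to agree whenever $I$ is feasible. Hence the real FDR is at most the ideal FDR, and the real power is at least the ideal power minus the probability of infeasibility.

The point of the construction is that $\mu^I$ depends on $I$ only through $I\cap S$. This gives the following property.

\begin{lem}\label{lem:iid}
In the ideal experiment, let $I$ be a $q$-sample from a set that contains all the nulls. Conditionally on $I\cap S$, on $y'$ and on the ranking of $y'$, the indicators $\one\{j\in I\}$, $j\notin S$, are iid Bernoulli$(q)$. They are independent of the $t_j$ and of the further coordinates, which keep their unconditional joint law.
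\end{lem}

\begin{proof}
The law of $y'$ given $I$ is a function of $I\cap S$, and $I\setminus S$ is independent of $I\cap S$. The $t_j$ and the further coordinates are independent of $(I,y')$.
\end{proof}

\section{Controlling the FDR via a single random batch}

In this section $T_i$, $V_i$ and $i^*$ refer to the ranking of $y'$. Each of the two procedures calls the ranking only once.

\subsection{Counting the knockoffs}

The \emph{counting procedure} has parameters $q\in(0,1)$, $s$ and $\ell$. Put $r=2(1-q)/q$.
\begin{enumerate}
\item Draw a $q$-sample $I$ from $P$. Report nothing unless $sR_{II}\preceq\Id$ and $3|I|\le\ell$.
\item Construct $t$ and $y'$, and apply the ranking to $y'$.
\item Give each $j\in I$ one further reserved coordinate $\omega''_j$, and assign the labels
\[
L_j=\begin{cases}1& j\notin I,\\ -1& j\in I,\ |t_j|<|\omega_j''|,\\ 0&\text{otherwise.}\end{cases}
\]
\item Report $T_i\setminus I$ for the largest $i$, if there is one, such that
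\begin{equation}
r\cdot\frac{1+\#\{j\in T_i:L_j=-1\}}{\#\{j\in T_i:L_j=1\}\vee1}\le\alpha.\label{eq:count}
\end{equation}
\end{enumerate}
This is the multiple-competition threshold of \cite{EHNK}, used in an unusual range: a null is an original win with probability close to one.

\begin{thm}\label{thm:count}
For every ranking and every choice of the parameters, the counting procedure controls the FDR at level $\alpha$. If $qk\ge1$ and $0<\eps<\alpha$, then
\[
\Pow\ge\Pi_{\alpha-\eps}-\frac1\eps\Big(\frac6{\sqrt{qk}}+2q+\frac1k\sum_{j\in S}e^{-s\mu_j^2/4}\Big)-\delta,
\]
where $\delta$ is the probability of infeasibility plus the bound \eqref{eq:tv} with $G=P$.
\end{thm}

\begin{proof}
We work in the ideal experiment and condition as in Lemma \ref{lem:iid}. The order is then fixed. The null labels are iid with $\PP(L_j=1)=1-q$ and $\PP(L_j=-1)=q/2$, and they are independent of the signal labels. Condition also on which labels vanish, and discard those features. The remaining null labels are iid and equal $1$ with probability $r/(1+r)$. Theorem 3 of \cite{BC} (Selective SeqStep+) states that, for a fixed order and iid null labels with these odds that are independent of the other labels, the rule \eqref{eq:count} has FDR at most $\alpha$. This proves the first assertion.

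For the second, let $K=\min(p,2k)$ and let $i^*\le K$ be the length of the level-$(\alpha-\eps)$ oracle list. Define
\begin{align*}
M_i&=\sum_{j\in T_i\setminus S}\big(r\one\{L_j=-1\}-(1-q)\big),\\
W&=r+\max_{i\le K}|M_i|+r\,\#\{j\in S:L_j=-1\}+\alpha|I\cap T_K|.
\end{align*}
If $W\le\eps i^*$, then $V_{i^*}\le(\alpha-\eps)i^*$ gives
\[
r\big(1+\#\{j\in T_{i^*}:L_j=-1\}\big)\le\alpha\big(i^*-|I\cap T_K|\big),
\]
so \eqref{eq:count} holds at $i^*$. If $W>\eps i^*$, the oracle list has fewer than $W/\eps$ members. In both cases we find at most $W/\eps+|I\cap S|$ fewer signals than the oracle does.

It remains to bound $\E W$. Conditionally, the terms of $M_i$ are independent and centered, with variance at most $2/q$. Doob's inequality gives $\E\max_{i\le K}|M_i|\le4\sqrt{k/q}$. Also $r\le2/q\le2\sqrt{k/q}$, and $\E|I\cap T_K|\le qK+qk\le3qk$. For a signal, put $x=\sqrt{s/2}\,|\mu_j|$. The variables $t_j\pm\omega''_j$ are independent, so
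\[
2\,\PP(|t_j|<|\omega''_j|)=4\Phi(x)\Phi(-x)=1-(2\Phi(x)-1)^2\le e^{-x^2/2}.
\]
Here $\Phi$ is the standard normal distribution function, and the inequality holds because the square $[-x,x]^2$ contains the disc of radius $x$. Hence $r\,\PP(L_j=-1)\le e^{-s\mu_j^2/4}$. Finally, $\E|I\cap S|=qk\le qk/(2\eps)$.

Adding these bounds compares our power with that of the oracle applied to $y'$. The fraction of signals found by the oracle is a $[0,1]$-valued function of the response and of the ranking's own randomness. So Theorem \ref{thm:hidden} compares the latter power with $\Pi_{\alpha-\eps}$.
\end{proof}

For example, suppose that $k$ and $n-p$ are of order $p$ and that $\lambda$ and the $\mu_j$ are bounded. Take $s=1/2$, $q=p^{-2/3}$ and $\ell=\lceil p^{2/3}\rceil$. For fixed $\eps$, every error term is then $O(p^{-1/6})$ except the average of $e^{-s\mu_j^2/4}$. That term arises because a weak signal in the batch can be mistaken for a null. We remove it next.

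\subsection{Weighting the knockoffs}

We replace the labels by signed weights whose mean is close to one for a null and close to zero for a signal. The weights are a version of Jin's Fourier estimator of the null proportion \cite{Jin}. We also keep very large signals out of the batch, since replacing them would be visible. For this we use a random threshold, a device familiar from replicable algorithms \cite{ILPS}.

The \emph{weighted procedure} has one parameter $\eta$, with $0<3\eta<\alpha$. Let $s=1/2$ and
\begin{gather*}
\psi(x)=\eta+\int_{-1/\eta}^{1/\eta}\eta(1-\eta|\xi|)\,e^{\xi^2/2}\cos(\xi x)\,d\xi,\qquad B=1+e^{1/(2\eta^2)},\\
m=\frac{B^2}{\eta^3},\qquad q=\frac mp,\qquad \tau_0=\frac{4m}\eta,\qquad \ell_0=\Big\lceil\frac{128m^2}{\eta^2}\Big\rceil,\qquad \ell=\ell_0+2\Big\lceil\frac m\eta\Big\rceil .
\end{gather*}
Note that $|\psi|\le B$. We use the procedure only when
\begin{equation}
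m^2e^{\tau_0^2}\,\frac\lambda p\le\eta^2\qquad\text{and}\qquad\ell\le\eta N.\label{eq:design}
\end{equation}
This ensures that $q<1$ and $\ell<N$. For fixed $\eta$, it holds as soon as $\lambda/p$ is small enough and $N$ is large enough.
\begin{enumerate}
\item Let $\hat\sigma_0^2$ be the mean of $e_1^2,\dots,e_{\ell_0}^2$. Draw a $q$-sample $I_0$ from $P$ and, independently, $\tau$ uniform on $[\tau_0,2\tau_0]$. Put $I=\{j\in I_0:|z_j|\le\tau\hat\sigma_0\}$.
\item Report nothing unless $R_{II}\preceq2\,\Id$ and $2|I|\le\ell-\ell_0$. Otherwise construct $t$ and $y'$, taking $\omega$ and $\omega'$ from $e_{\ell_0+1},\dots,e_\ell$, and apply the ranking to $y'$.
\item Report $T_i$ for the largest $i\ge1$, if there is one, such that $\hat V_i\le(\alpha-3\eta)i$, where
\[
\hat V_i=\eta p+\frac1q\sum_{j\in I\cap T_i}\psi(t_j/\hat\sigma_0).
\]
\end{enumerate}

\begin{thm}\label{thm:weight}
Under \eqref{eq:design} the weighted procedure controls the FDR at level $\alpha$ for every ranking. If $3\eta<\eps<\alpha$, then
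\[
\Pow\ge\Pi_{\alpha-\eps}-\frac1{\eps-3\eta}\Big(\frac{6\eta p}k+\frac1k\sum_{j\in S}\min\Big\{1,\frac{12\eta^2}{\mu_j^2}\Big\}\Big)-6\eta.
\]
\end{thm}

\begin{proof}
The batch $I$ depends on $y$. Our first claim is that it usually equals $I^\circ=\{j\in I_0:|\mu_j|\le\tau\}$, which does not.

\begin{claim}\label{cl:screen}
$\PP(I\neq I^\circ)\le\eta$.
\end{claim}
\begin{proof}
Put $Z_j=z_j/\sigma-\mu_j$ and $w=\hat\sigma_0/\sigma$. If $j\in I_0$ belongs to exactly one of $I$ and $I^\circ$, then
\[
\big||\mu_j|-\tau\big|\le|Z_j|+2\tau_0|w-1|.
\]
Now $\tau$ is independent of $(y,I_0)$ and has density $1/\tau_0$. Also $\E|Z_j|\le1$ and $\E|w-1|\le\E|w^2-1|\le\sqrt{2/\ell_0}$. Summing over $j$ gives
\[
\PP(I\ne I^\circ)\le m\big(2/\tau_0+4\sqrt{2/\ell_0}\big)\le\eta.\qedhere
\]
\end{proof}

At a cost of $\eta$ in both FDR and power, we may therefore run the procedure with $I^\circ$ in place of $I$. Given $\tau$, this is a $q$-sample from $G=\{j:|\mu_j|\le\tau\}$, which contains all the nulls. From now on we work in the corresponding ideal experiment. Let $\F$ be generated by $\tau$, $I^\circ\cap S$, $y'$, the ranking of $y'$ and $\hat\sigma_0$. Let $E_1$ be the event $|w^2-1|\le\eta^3/2$. By Chebyshev's inequality, $\PP(E_1^c)\le8/(\ell_0\eta^6)\le\eta$.

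\begin{claim}\label{cl:kernel}
On $E_1$, the mean $\E[\psi(t_j/\hat\sigma_0)\mid\F]$ lies in $[1,1+2\eta]$ if $j$ is a null. It lies in $[0,\min\{1,12\eta^2/\mu_j^2\}+2\eta]$ if $j$ is a signal.
\end{claim}
\begin{proof}
Put $\kappa=1/w$ and $\theta=\mu_j/\sqrt2$. Given $\F$, we have $t_j/\hat\sigma_0\sim N(\kappa\theta,\kappa^2)$, so the mean in question is
\[
\eta+\int_{-1/\eta}^{1/\eta}\eta(1-\eta|\xi|)\,e^{\xi^2(1-\kappa^2)/2}\cos(\xi\kappa\theta)\,d\xi .
\]
On $E_1$ we have $|1-\kappa^2|\le\eta^3$, so the exponential is within $\eta$ of one. The function $\eta(1-\eta|\xi|)$ is a probability density on $[-1/\eta,1/\eta]$. Its cosine transform is
\[
H(x)=\Big(\frac{\sin(x/(2\eta))}{x/(2\eta)}\Big)^2.
\]
The mean therefore lies in $[H(\kappa\theta),H(\kappa\theta)+2\eta]$. To conclude, note that $H(0)=1$, that $0\le H(x)\le\min\{1,4\eta^2/x^2\}$, and that $\kappa^2\ge2/3$.
\end{proof}

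Define
\[
W=4\eta p+\frac1q\sum_{j\in I^\circ\cap S}\Big(\min\Big\{1,\frac{12\eta^2}{\mu_j^2}\Big\}+2\eta\Big).
\]

\begin{claim}\label{cl:estimate}
With probability at least $1-2\eta$, we have $V_i\le\hat V_i\le V_i+W$ for all $i$ simultaneously.
\end{claim}
\begin{proof}
Let $Y_j=q^{-1}\one\{j\in I^\circ\}\psi(t_j/\hat\sigma_0)$. By Lemma \ref{lem:iid} the $Y_j$ are independent given $\F$, and the order is $\F$-measurable. The conditional variance of $Y_j$ is at most $B^2/q$ for a null, and at most $B^2q^{-2}\one\{j\in I^\circ\}$ for a signal. So the expected sum of the conditional variances is at most $B^2p/q$. Kolmogorov's maximal inequality gives
\[
\PP\Big(\max_i\Big|\sum_{j\in T_i}\big(Y_j-\E[Y_j\mid\F]\big)\Big|>\eta p\Big)\le\frac{B^2}{m\eta^2}=\eta.
\]
On $E_1$, Claim \ref{cl:kernel} shows that
\[
V_i\le\sum_{j\in T_i}\E[Y_j\mid\F]\le V_i+2\eta p+(W-4\eta p).
\]
Since $\hat V_i=\eta p+\sum_{j\in T_i}Y_j$, the claim follows.
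\end{proof}

On the event of Claim \ref{cl:estimate}, the reported list has FDP at most $\alpha-3\eta$. Adding the exceptional probabilities from Claims \ref{cl:screen} and \ref{cl:estimate} proves FDR control.

For the power, let $i^*$ be the length of the level-$(\alpha-\eps)$ oracle list, and stay on the same event. If $W\le(\eps-3\eta)i^*$, then $\hat V_{i^*}\le(\alpha-3\eta)i^*$ and our list contains the oracle's. Otherwise $i^*<W/(\eps-3\eta)$. So we find at most $W/(\eps-3\eta)$ fewer signals than the oracle. Since $\E W\le6\eta p+\sum_{j\in S}\min\{1,12\eta^2/\mu_j^2\}$, this accounts for the main error term.

The remaining losses are as follows. Claims \ref{cl:screen} and \ref{cl:estimate} cost $3\eta$. By \eqref{eq:feasible} and \eqref{eq:design}, infeasibility has probability at most $\PP(|I_0|>m/\eta)+m^2\lambda/p\le\eta+\eta^2$. Finally, $s^2\mu_j^2\le\tau_0^2$ on $G$. By Theorem \ref{thm:hidden}, applied conditionally on $\tau$, passing from the oracle on $y'$ to the oracle on $y$ costs at most
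\[
\frac m2\,e^{\tau_0^2/2}\sqrt{\lambda/p}+\frac{m^2}p+\Delta_\ell\le\frac\eta2+\eta^2+\eta.
\]
As $\eta<1/6$, these losses total at most $6\eta$.
\end{proof}

\section{Batches of a single feature\label{sec:single}}

Theorem \ref{thm:weight} needs $\lambda/p$ to be small, and it is informative only when $k/p$ is not too small. For strong signals we can dispense with both conditions by using batches of one feature, as in \cite{GRA}, but at a small strength $s$. Replacing feature $j$ moves the mean of the data by $s|\mu_j|$ standard deviations, whereas the withheld $t_j$ has signal-to-noise ratio $\sqrt s|\mu_j|$. When $|\mu_j|$ is large, we can make the first quantity small and the second large. We try a sequence of strengths so that $\mu_j$ need not be known.

Assume $N>35$ and take $\ell=35$, $\omega=e_1$ and $\omega'=e_2$. Let $\hat\sigma_0^2$ be the mean of $e_3^2,\dots,e_{35}^2$. Fix a list length $K\le p$ and $\gamma\in(0,1)$. For each integer $h\ge1$, let $\tau_h$ be the two-sided critical value at level $\gamma/(h(h+1))$ of the $t$-distribution with $33$ degrees of freedom.

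For each $j$ and $h$, construct $t_{jh}$ and $y'_{jh}$ as in Section \ref{sec:construct}, with $I=\{j\}$ and $s=2^{-h}$. Say that $j$ \emph{passes at scale} $h$ if $|t_{jh}|>\tau_h\hat\sigma_0$ and $j$ is among the first $K$ features in the ranking of $y'_{jh}$. Let $D(K,\gamma)$ be the set of features that pass at some scale. Since $|t_{jh}|\le|z_j|+|e_1|$ and $\tau_h\to\infty$, only finitely many calls to the ranking are needed.

\begin{thm}\label{thm:single}
For every design and every ranking, $\E|D(K,\gamma)\setminus S|\le\gamma K$. If $|\mu_j|\ge2$, then
\[
\PP\big(j\in D(K,\gamma)\big)\ge\PP\big(j\in T_K(y)\big)-C_0\gamma^{-1/16}|\mu_j|^{-2/5}-\Delta_{35},
\]
where $T_K(y)$ refers to the ranking of the original response and $C_0$ is an absolute constant.
\end{thm}

\begin{proof}
If $j$ is a null, then by Lemma \ref{lem:batch}(a) the response $y'_{jh}$ has law $Q_\mu$, which does not depend on $j$ or $h$. Independently of it, $t_{jh}/\hat\sigma_0$ has the $t$-distribution with $33$ degrees of freedom. Hence
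\[
\E|D(K,\gamma)\setminus S|\le\sum_{h\ge1}\frac\gamma{h(h+1)}\sum_{j\notin S}Q_\mu(j\in T_K)\le\gamma K.
\]

Now let $|\mu_j|\ge2$ and take $h=\lceil\frac32\log_2|\mu_j|\rceil$, so that $\frac12|\mu_j|^{-3/2}<s\le|\mu_j|^{-3/2}$. The shift $\mu^{\{j\}}-\mu$ has Mahalanobis norm $s|\mu_j|$ with respect to $R$. By Lemma \ref{lem:batch}, the laws of $y'_{jh}$ and $y$ are therefore within $\frac12|\mu_j|^{-1/2}+\Delta_{35}$ in total variation.

Put $\theta=\sqrt s\mu_j$, so that $\theta^2\ge\frac12|\mu_j|^{1/2}$. If $|t_{jh}|\le\tau_h\hat\sigma_0$, then one of $|t_{jh}/\sigma-\theta|$ and $\tau_h\hat\sigma_0/\sigma$ is at least $|\theta|/2$. By Markov's inequality for their squares, this has probability at most
\[
4(1+\tau_h^2)/\theta^2\le8(1+\tau_h^2)|\mu_j|^{-1/2}.
\]
Our $t$-distribution has a finite moment of order $32$, so $\tau_h^2\le C(h(h+1)/\gamma)^{1/16}$ for an absolute constant $C$. Since $h=O(\log|\mu_j|)$, the stated bound follows.
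\end{proof}

\section{When is FDR control free?}

\subsection{Combining the procedures}

We now define a single procedure that uses only $X$, $y$, $\alpha$ and calls to the ranking. Let $g$ be the largest positive integer for which \eqref{eq:design} holds with $\eta=\alpha16^{-g}$, and let $g=0$ if there is none.
\begin{enumerate}
\item If $g\ge1$, let $D_0$ be the list of the weighted procedure with this $\eta$, run at level $\alpha-\alpha/(2g+2)$. Otherwise let $D_0=\emptyset$.
\item For each $i\ge g+1$ with $K_i=\lfloor2^{-i}p\rfloor\ge1$, put $\gamma_i=\alpha/(2i^2(i+1))$. Let $D_i=D(K_i,\gamma_i)$ if this set has at least $K_i/i$ members, and let $D_i=\emptyset$ otherwise. If $N\le35$, let all these lists be empty.
\item Report the union of $D_0$ and all the $D_i$.
\end{enumerate}

We consider sequences of problems in which the design, $\beta$, $\sigma$ and the ranking may all vary.

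\begin{defn}
A sequence of problems is \emph{regular} if $n-p\to\infty$ and, for every positive sequence $c\to0$,
\begin{equation}
\#\{j\in S:\mu_j^2<c\log(ep/k)\}=o(k).\label{eq:regular}
\end{equation}
\end{defn}

Up to a constant, $\sqrt{\log(ep/k)}$ is the signal strength at which selection becomes possible in an orthogonal design. Condition \eqref{eq:regular} only excludes signals that are negligible on this scale. It holds if $\min_{j\in S}\mu_j^2\ge c_0\log(ep/k)$ for some fixed $c_0>0$, however small. It also holds almost surely if the $\mu_j$ are iid from any fixed law other than the point mass at zero. There is no upper bound on the signals.

\begin{thm}\label{thm:main}
(a) For every design and every ranking, the combined procedure controls the FDR at level $\alpha$.

(b) Along every regular sequence with $k\lambda=o(p^2)$, and for every $\eps\in(0,\alpha)$,
\[
\liminf\big(\Pow-\Pi_{\alpha-\eps}\big)\ge0.
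\]
\end{thm}

\begin{proof}
(a) The FDP of a union is at most the sum of the FDPs of its parts. By Theorem \ref{thm:single}, the FDR of $D_i$ is at most $\gamma_iK_i/(K_i/i)=\alpha/(2i(i+1))$. These bounds sum over $i\ge g+1$ to $\alpha/(2g+2)$. By Theorem \ref{thm:weight}, $D_0$ uses at most the rest of $\alpha$.

(b) We first record the following fact.
\begin{equation}
\text{Along any subsequence on which $k/p$ is bounded away from $0$, we have $g\to\infty$.}\label{eq:fact}
\end{equation}
Indeed, on such a subsequence $\lambda/p\to0$ and $N\to\infty$, so \eqref{eq:design} eventually holds for each fixed $\eta$. By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $2k>2^{-(g+1)}p$ throughout.} If $g$ were bounded along a subsequence, then $k/p$ would be bounded away from zero there, contradicting \eqref{eq:fact}. So $g\to\infty$. It follows that $\eta\to0$ and $\eta p/k\le16^{-g}2^{g+2}\to0$. By \eqref{eq:regular} with $c=\eta$, all but $o(k)$ signals have $\mu_j^2\ge\eta$. Hence $k^{-1}\sum_{j\in S}\min\{1,12\eta^2/\mu_j^2\}\to0$. Apply Theorem \ref{thm:weight} with $\alpha$ and $\eps$ both reduced by $\alpha/(2g+2)$. It shows that $D_0$ alone has power at least $\Pi_{\alpha-\eps}-o(1)$.

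\emph{Case 2: $2k\le2^{-(g+1)}p$ throughout.} Now \eqref{eq:fact} forces $k/p\to0$, so $\Lambda=\log(ep/k)\to\infty$. Let $i$ be the largest integer with $2^{-i}p\ge2k$. Then $i\ge g+1$, $i\to\infty$, $i\le2\Lambda$ and $2k\le K_i<4k$.

By \eqref{eq:regular} with $c=\Lambda^{-1/32}$, all but $o(k)$ signals have $\mu_j^2\ge\Lambda^{31/32}$. For these signals,
\[
\gamma_i^{-1/16}|\mu_j|^{-2/5}=O\big(\Lambda^{3/16-31/160}\big)=O\big(\Lambda^{-1/160}\big).
\]
Also $\Delta_{35}\to0$. The oracle list has length at most $2k\le K_i$, so summing Theorem \ref{thm:single} over these signals gives
\[
\E|D(K_i,\gamma_i)\cap S|\ge\E|T_{K_i}(y)\cap S|-o(k)\ge k\Pi_\alpha-o(k).
\]
Passing from $D(K_i,\gamma_i)$ to $D_i$ loses at most $K_i/i=o(k)$ signals. Since $\Pi_\alpha\ge\Pi_{\alpha-\eps}$, the proof is complete.
\end{proof}

Because the ranking is arbitrary, the theorem turns any method that happens to work at the true parameter into one that is valid at every parameter.

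\begin{cor}\label{cor:any}
Consider a regular sequence with $k\lambda=o(p^2)$. Let $D^*$ be any selection procedure, valid or not, whose FDP along this sequence is at most $\alpha-\eps$ with probability tending to one, for some $\eps\in(0,\alpha)$. Run the combined procedure with a ranking that lists $D^*$ first. It controls the FDR at level $\alpha$ in finite samples, and its power is at least that of $D^*$ minus $o(1)$.
\end{cor}

\begin{proof}
Whenever the FDP of $D^*$ is at most $\alpha-\eps$, the level-$(\alpha-\eps)$ oracle list contains $D^*$.
\end{proof}

The same argument applies when $\beta$ is drawn from a prior under which the sequence is almost surely regular with $k\lambda=o(p^2)$: condition on $\beta$ and use Fatou's lemma. Taking $D^*$ to be the most powerful Bayes rule subject to the stated bound on its FDP, we find that a procedure with frequentist FDR control attains its power. No formula for that power is needed.

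\subsection{The condition cannot be weakened}

The next theorem applies to all selection procedures, whether or not they use knockoffs.

\begin{thm}\label{thm:converse}
For every design and every $b>0$ there are a ranking and a coefficient vector with
\[
k=\lceil\lambda/2\rceil\qquad\text{and}\qquad\frac{b^2\lambda}{2p}\le\mu_j^2\le b^2\quad(j\in S),
\]
such that the following holds. The oracle has power one at every level, but every procedure that controls the FDR at level $\alpha$ has power at most $2\alpha+b/2$. This is so even if $\sigma$ is known.
\end{thm}

\begin{proof}
Let $f$ be a top eigenvector of $R$, scaled so that $\|f\|^2=\lambda$. Then $f^TR^{-1}f=1$ and $ff^T\preceq R$, so $f_j^2\le1$ for all $j$. The coordinates with $f_j^2<\lambda/(2p)$ contribute less than $\lambda/2$ to $\|f\|^2$. Hence more than $\lambda/2$ coordinates have $f_j^2\ge\lambda/(2p)$. Let $S$ consist of $\lceil\lambda/2\rceil$ of them. Put $\mu_j=bf_j\one\{j\in S\}$, and take a ranking that always lists $S$ first. Its oracle has power one.

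Let $\mu'=\mu-bf$. The laws of $y$ under $\mu$ and $\mu'$ are within $b/2$ in total variation. Under $\mu$ every feature outside $S$ is a null, and under $\mu'$ every feature in $S$ is a null. So a list $D$ that controls the FDR satisfies
\begin{align*}
\PP_\mu(D\neq\emptyset)&=\E_\mu\frac{|D\setminus S|}{|D|\vee1}+\E_\mu\frac{|D\cap S|}{|D|\vee1}\\
&\le\alpha+\E_{\mu'}\frac{|D\cap S|}{|D|\vee1}+\frac b2\le2\alpha+\frac b2.\qedhere
\end{align*}
\end{proof}

Suppose that $k\lambda\ge c_1p^2$ for a fixed $c_1>0$, so that both $k$ and $\lambda$ are at least $c_1p$. For fixed $b$, the example in Theorem \ref{thm:converse} then has a number of signals of the same order as $k$, and it satisfies \eqref{eq:regular}. If $\alpha<1/2$ and $b$ is small, the conclusion of Theorem \ref{thm:main}(b) fails on it for every valid procedure. In particular, we have the following.

\begin{cor}
Let $\alpha<1/2$, and fix a sequence of designs with $p\to\infty$ and $n-p\to\infty$. FDR control is free for all rankings and all coefficient sequences satisfying \eqref{eq:regular} if and only if $\lambda=o(p)$. For coefficient sequences that also satisfy $k=o(p)$, it is free whatever the designs.
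\end{cor}

The obstruction does not depend on the ranking knowing $S$ in advance. Let $R$ have constant off-diagonal entries $\rho$, as in multiple comparisons with a control. Let $\mu$ equal $b$ on a quarter of the features and zero elsewhere. Subtracting $b$ from every coordinate in the proof above bounds the power of every valid procedure by $2\alpha+b/(2\sqrt\rho)$. Yet the oracle power of simply sorting the $z_j$ tends to one as $p\to\infty$ and then $\rho\to1$.

\section{Discussion}

Emery and Keich \cite{EK} gained power from three steps that fall outside their finite-sample theory: batching, extending the response with an estimated noise level, and tuning the procedure on the data. With a hidden random batch none of these poses a difficulty. The batch supplies exact negative controls. It uses only a few residual coordinates per member, so no extension is needed. And any tuning that is based on $y'$ is simply part of the ranking.

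Since $\lambda^2\le\sum_{i,j}R_{ij}^2\le\lambda p$, the condition $\lambda=o(p)$ says that the average squared correlation tends to zero. This is the notion of weak dependence studied in \cite{AS}. Moreover, Theorem \ref{thm:single} applies for every $k$ and $\lambda$ once the $|\mu_j|$ diverge. An unavoidable price thus arises in our setting only when many weak signals meet a factor that affects a positive fraction of the estimates. This is much narrower than the range in which ordinary knockoffs lose their power \cite{LF}.

Our results have limitations. The constants in the weighted procedure were chosen to simplify the proof and are far too large for practical use, so Theorem \ref{thm:main} is a statement about what is possible. The counting procedure is the one suited to applications, and we have not studied it by simulation. All our procedures are randomized. They match the power of the oracle, not its list on a given data set. We also rely on Gaussian noise and on $n>p$.

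Two questions remain. First, when $k\lambda$ is of order $p^2$ we show that there is a price but do not compute it for a given $\beta$. Second, we do not know how fast the gap to the oracle can vanish, and in particular whether the terms of order $p^{-1/6}$ following Theorem \ref{thm:count} can be improved for arbitrary rankings.

\end{document}
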